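\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the null limit for online detection of distributional changes in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

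\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boniece, Horv\'ath and Trapani on the null distribution of sequential detectors built from degenerate two-sample $U$-statistics of a dependent time series. The proof covers the whole statement, including indefinite kernels, all admissible window schemes, and both finite and open-ended horizons. We dominate the detector pathwise by a scan over single windows, and one union bound for that scan controls short windows, late monitoring times and diagonal terms together. The limit then follows by continuous mapping from the finite-dimensional martingale invariance principle. No H\"olderian invariance principle, Gaussian coupling, remainder expansion or Brownian modulus of continuity is needed. Several of the original hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction}

A monitoring procedure examines the data after every new observation, so its false-alarm probability is governed by a supremum over the whole monitoring period. Finding the limit law of this supremum is the basic step in the approach of \citet{csw}; see \citet{ak} for a survey. The step becomes harder for detectors designed to react quickly. Such detectors put large weights on short windows of recent data, where no central limit theorem is available \citep{kd,bk}.

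For changes in the distribution of observations in a metric space, detectors based on degenerate $U$-statistics were analyzed by \citet{bht25} under independence. \citet{bht26}, henceforth BHT, treat dependent data and a general class of window schemes. Their main limit theorem (Theorem~3.1 there) is proved through ten lemmas. The statistic is expanded into a quadratic form and a remainder, and the remainder is shown to be uniformly negligible. The quadratic form is approximated by a locally Lipschitz functional on a H\"older space, to which the H\"olderian invariance principle of \citet{kd} is applied through a coupling. Late monitoring times are then handled separately for the sample process and for its Gaussian limit. We are aware of no other proof.

In this note, we replace all of these estimates by one. The detector is a standardized two-sample statistic multiplied by a weight $w\le1$, which is small when the recent window is relatively short or the monitoring time is late. We show that the supremum stays bounded in probability when $w$ is replaced by $w^\theta$ for some $\theta<1$. Lowering the weight to $(w-\delta)_+$ therefore changes the supremum by only $O_\P(\delta^{1-\theta})$. The lowered weight is continuous, has compact support and vanishes on short windows, so uniform convergence of the partial sums suffices.

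Several ingredients come from earlier work. The Hilbert-space representation of the kernel, and the transfer of dependence conditions to it, are those of BHT. Dyadic bounds for increments go back at least to \citet{lam}, and BHT use a covering like ours in their treatment of late times. The idea of discarding extreme scales by means of a bound under a stronger weight appears, for linear statistics of sub-Gaussian data, in \citet{km} and \citet{bk}. The martingale decomposition is due to \citet{gor}. Our contribution is the reduction of the entire, unexpanded $U$-statistic to a single scan bound, and its combination with the lowered weight.

Section~\ref{s:setting} recalls the model, and Section~\ref{s:theory} states the theorem and describes the argument. The complete proof occupies Appendices~\ref{s:prelim} and~\ref{s:proof} and uses no result of BHT.

\textbf{Notation.} A \emph{window} is a finite set $I$ of consecutive integers, written as a half-open interval, and $|I|$ is its size. We write $\|\cdot\|$ for a Hilbert norm, $\|U\|_p=(\E\|U\|^p)^{1/p}$, $x_+=\max\{x,0\}$, and $\Rightarrow$ for convergence in distribution. An empty supremum is zero. Constants $C$ may change from line to line but never depend on $m$ or on a window.

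\section{Setting and monitoring statistics}\label{s:setting}

The observations $\bX_j$, $j\in\mathbb Z$, lie in a separable metric space $(\mathcal X,\rho)$, and $\bX_1,\dots,\bX_m$ form the historical sample. We work under the null hypothesis $H_0$ that the historical and the monitored observations all have the same law $F$. For a kernel $h$ and disjoint windows $I,I'$ of sizes $n,n'\ge2$, put
\[
\cU(I;I')=\frac{2}{nn'}\sum_{i\in I}\sum_{j\in I'}h(\bX_i,\bX_j)
-\sum_{\substack{i,j\in I\\ i\ne j}}\frac{h(\bX_i,\bX_j)}{n(n-1)}
-\sum_{\substack{i,j\in I'\\ i\ne j}}\frac{h(\bX_i,\bX_j)}{n'(n'-1)} .
\]
The windows compared at time $m+k$ are selected by a set
\[
\cS_k\subseteq\mathcal C_k=\{(\ell_1,\ell_2)\in\mathbb Z^2:0\le\ell_1\le\ell_2\le k-2\}.
\]
Fix $0<\beta<1$, and let
\[
g(t,L,r)=(1+t)^{1-\beta}r^\beta\Big(1+\frac rL\Big)\log^{2-\beta}(e+t),\qquad g_t(u,v)=g(t,1+u,t-v).
\]
The detector is
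\begin{equation}\label{e:detector}
\cD_m(k)=\frac1m\max_{(\ell_1,\ell_2)\in\cS_k}\frac{(k-\ell_2)^2}{g_{k/m}(\ell_1/m,\ell_2/m)}\,\big|\cU\big((0,m+\ell_1];(m+\ell_2,m+k]\big)\big|,
\end{equation}
and the alarm time is $\tau_m(c)=\inf\{k\ge2:\cD_m(k)>c\}$.

\subsection{Assumptions}

The following conditions are those of BHT. Let $\cH=\mathcal L^2(F)$ and, for independent $\bX,\bX'\sim F$, let
\[
\overline h(\bx,\by)=h(\bx,\by)-\E h(\bx,\bX')-\E h(\bX,\by)+\E h(\bX,\bX').
\]
Denote by $A$ the integral operator on $\cH$ with kernel $\overline h$. The index $\ell=1,2,\dots$ runs over its nonzero eigenvalues $\lambda_\ell$, of which there may be finitely many, and $\phi_\ell$ are corresponding orthonormal eigenfunctions. Set
\[
Y(\bx)=\sum_\ell\sqrt{|\lambda_\ell|}\,\phi_\ell(\bx)\,\phi_\ell .
\]

\begin{assumption}\label{a:h}
The kernel $h$ is measurable and symmetric, and
\begin{enumerate}[label=(\roman*),nosep]
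\item $\E h^2(\bX,\bX')<\infty$ and $\E h^2(\bX,\bX)<\infty$;
\item $\sum_\ell|\lambda_\ell|<\infty$;
\item $\|Y(\bx)-Y(\by)\|\le C\rho(\bx,\by)^\alpha$ for some $\alpha>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:p}
$\E\|Y(\bX_1)\|^p<\infty$ for some $p>\max\{2/(1-\beta),4\}$.
\end{assumption}

Dependence is measured by approximability in the sense of \citet{hk}.

\begin{assumption}\label{a:dep}
There are i.i.d.\ elements $\varepsilon_j$ and a measurable map $f$ with $\bX_j=f(\varepsilon_j,\varepsilon_{j-1},\dots)$. Let $\bX_j^{(r)}$ be obtained from $\bX_j$ by replacing all $\varepsilon_i$, $i\le j-r$, with independent copies, and let $\vartheta_q(r)=(\E\rho(\bX_1,\bX_1^{(r)})^q)^{1/q}$. Then $\sum_{r\ge1}\vartheta_{p\alpha}(r)^{\alpha\eta}<\infty$ for some $0<\eta<1$, and $\E\rho(\bx_0,\bX_1)^{p\alpha}<\infty$ for some $\bx_0$.
\end{assumption}

\begin{assumption}\label{a:exp}
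For $i\ne j$, almost surely $\overline h(\bX_i,\bX_j)=\sum_\ell\lambda_\ell\phi_\ell(\bX_i)\phi_\ell(\bX_j)$.
\end{assumption}

\section{Asymptotic theory}\label{s:theory}

The last condition says that the scheme discretizes a continuously moving set.

\begin{assumption}\label{a:scheme}
There are a compact set $K$ and a continuous map $h_\cS:[0,\infty)\times K\to\R^2$ such that $\cS(t)=h_\cS(t,K)$ is contained in $\{(u,v):0\le u\le v\le t\}$ and, for all $m,k\ge1$,
\begin{equation}\label{e:scheme}
\cS_k=\{(\lfloor mu\rfloor,\lfloor mv\rfloor):(u,v)\in\cS(k/m)\}\cap\mathcal C_k .
\end{equation}
The maps $h_\cS(\cdot,\kappa)$, $\kappa\in K$, are uniformly equicontinuous on $[0,\infty)$.
\end{assumption}

Let $W_\ell$ be continuous, centered, jointly Gaussian processes with
\begin{equation}\label{e:W}
\E W_\ell(t)W_{\ell'}(s)=(s\wedge t)\sum_{r\in\mathbb Z}\Cov\big(\phi_\ell(\bX_0),\phi_{\ell'}(\bX_r)\big).
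\end{equation}
With the abbreviations $L=1+u$ and $r=t-v$, define
\[
\Gamma(t)=\sup_{(u,v)\in\cS(t)}\frac1{g_t(u,v)}\bigg|\sum_\ell\lambda_\ell\bigg\{\frac{r^2}L+r-\Big(\frac rLW_\ell(1+u)-W_\ell(1+t)+W_\ell(1+v)\Big)^2\bigg\}\bigg|.
\]
As in BHT, pairs with $v=t$ contribute zero.

\begin{theorem}[BHT, Theorem 3.1]\label{t:main}
Let $H_0$ and Assumptions~\ref{a:h}--\ref{a:exp} and~\ref{a:scheme} hold, and let the horizons $M_m\in\mathbb N\cup\{\infty\}$ satisfy $M_m/m\to a\in(0,\infty]$. Then $\sup_{0<t<a}\Gamma(t)$ is almost surely finite and, at every continuity point $c$ of its distribution,
\[
\lim_{m\to\infty}\P\{\tau_m(c)\le M_m\}=\lim_{m\to\infty}\P\Big\{\sup_{2\le k\le M_m}\cD_m(k)>c\Big\}=\P\Big\{\sup_{0<t<a}\Gamma(t)\ge c\Big\}.
\]
For $M_m=\infty$, the first event is understood as $\{\tau_m(c)<\infty\}$.
\end{theorem}

The proof starts from a factorization of the boundary function, a form of which also occurs in the remainder estimates of BHT. For $z=(u,v,t)$ with $0\le u\le v<t$,
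\begin{equation}\label{e:factor}
\frac{r^2}{g_t(u,v)}=w(z)\,\frac{Lr}{L+r},\qquad\text{where}\quad w(z)=\Big(\frac r{1+t}\Big)^{1-\beta}\log^{\beta-2}(e+t)\le1 .
\end{equation}
The factor $Lr/(L+r)$ is the usual two-sample standardization. The standardized statistic is bounded by a sum of two terms, one for each window, and the weight $w$ makes such terms summable over all positions and scales.

\begin{remark}\label{r:compare}
In the numbering of BHT, Lemma~\ref{l:scan} and inequality \eqref{e:trunc} below take the place of the remainder and late-time estimates (Lemmas C.2, C.3, C.7 and C.8). Uniform continuity on a compact set takes the place of the H\"older-space analysis (Lemmas C.4--C.6). The Gaussian limit needs no estimate of its own, because the lowered weight increases to $w$ as $\delta\downarrow0$.
\end{remark}

\begin{remark}\label{r:weaker}
The proof does not use $p>4$, the diagonal moment in Assumption~\ref{a:h}(i), or the equicontinuity in Assumption~\ref{a:scheme}. It allows the set \eqref{e:scheme} to depend on $m$. Assumptions~\ref{a:h}(iii) and~\ref{a:dep} enter only through stationarity, ergodicity and \eqref{e:gordin}. They may therefore be replaced by the requirement that $\{\bX_j\}$ be stationary and ergodic with
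\[
\sum_{r\ge1}\big\|\E\big(Y(\bX_r)\mid\bX_0,\bX_{-1},\dots\big)\big\|_p<\infty .
\]
\end{remark}

\section{Conclusion}

The null limit rests on two properties of the embedded series: a maximal inequality of some order $p>2/(1-\beta)$, and an invariance principle in the uniform norm accompanied by a law of large numbers. The strict inequality on $p$ leaves room to strengthen the weight, and this room removes short windows and late times at once. We have not revisited the results of BHT on detection delay and calibration.

\appendix

\section{Preliminary lemmas}\label{s:prelim}

Besides the ergodic theorem, we use four textbook facts. The \emph{polygon} of a sequence $(c_k)_{k\ge0}$ at scale $m$ is the function that equals $c_k$ at $k/m$ and is linear between these points.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:burk} For martingale differences $d_j$ in a separable Hilbert space and $q\ge2$,
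\[
\Big\|\max_{k\le n}\|d_1+\dots+d_k\|\Big\|_q^2\le C_q\sum_{j\le n}\|d_j\|_q^2 .
\]
This is the square-function inequality \citep{bur} combined with those of Doob and Minkowski.
\item\label{f:fclt} For stationary, ergodic, square-integrable martingale differences $d_j$ in $\R^\nu$, the polygon of $m^{-1/2}(d_1+\dots+d_k)$ converges in distribution, uniformly on compact intervals, to a Brownian motion with covariance $\E d_0d_0^\top$ \citep[a special case of Theorem~7.1.4]{ek}.
\item\label{f:approx} In a separable metric space, suppose $U_{m,\nu}\Rightarrow U^{\nu}$ as $m\to\infty$, and $U^\nu\Rightarrow U$ as $\nu\to\infty$. If $\lim_\nu\limsup_m\P\{\operatorname{dist}(U_m,U_{m,\nu})>\epsilon\}=0$ for all $\epsilon>0$, then $U_m\Rightarrow U$ \citep[Theorem~3.2]{bil}.
\item\label{f:cmt} If $U_m\Rightarrow U$, and measurable maps $\Psi_m,\Psi$ satisfy $\Psi_m(x_m)\to\Psi(x)$ whenever $x_m\to x$, then $\Psi_m(U_m)\Rightarrow\Psi(U)$ \citep[Theorem~18.11]{vdv}.
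\end{enumerate}

Put $Y_j=Y(\bX_j)$, $S(I)=\sum_{j\in I}Y_j$ and $S_k=S((0,k])$. Define
\[
Jx=\sum_\ell\operatorname{sgn}(\lambda_\ell)\langle x,\phi_\ell\rangle\phi_\ell,\qquad Q(x)=\langle x,Jx\rangle,\qquad x\in\cH,
\]
so that $\|Jx\|\le\|x\|$ and $|Q(x)|\le\|x\|^2$. The sequence $\{Y_j\}$ is stationary and ergodic. It is centered, since $A1=0$ makes each $\phi_\ell$ orthogonal to the constants. Also, $\E Q(Y_j)=\sum_\ell\lambda_\ell=\tr A$.

Let $Z_m$ be the polygon of $m^{-1/2}S_k$, and $B_m$ that of $m^{-1}\sum_{j=1}^kQ(Y_j)$.

\begin{lemma}\label{l:sums}
\begin{enumerate}[label=(\roman*)]
\item $\big\|\max_{k\le n}\|S_k\|\big\|_p\le C\sqrt n$ for all $n\ge1$.
\item For every $N\in\mathbb N$, $(Z_m,B_m)\Rightarrow(G,B)$ in $C([0,N],\cH\times\R)$. Here $B(s)=s\tr A$, and $G=\sum_\ell\sqrt{|\lambda_\ell|}\,W_\ell\,\phi_\ell$ with $W_\ell$ as in \eqref{e:W}.
\end{enumerate}
\end{lemma}

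\begin{proof}
Let $\cF_j=\sigma(\varepsilon_i,i\le j)$. The variable $Y(\bX_r^{(r)})$ is centered and independent of $\cF_0$. Assumptions~\ref{a:h}(iii) and~\ref{a:dep} therefore give
\begin{equation}\label{e:gordin}
\sum_{r\ge1}\|\E(Y_r\mid\cF_0)\|_p\le\sum_{r\ge1}\|Y_r-Y(\bX_r^{(r)})\|_p\le C\sum_{r\ge1}\vartheta_{p\alpha}(r)^\alpha<\infty .
\end{equation}
Hence $R_j=\sum_{r\ge1}\E(Y_{j+r}\mid\cF_j)$ converges in $\mathcal L^p$. Since $\E(Y_j+R_j\mid\cF_{j-1})=R_{j-1}$, the variables $d_j=Y_j+R_j-R_{j-1}$ are stationary ergodic martingale differences in $\mathcal L^p$. Their partial sums $S_k^*$ satisfy $S_k-S_k^*=R_0-R_k$, so
\begin{equation}\label{e:cob}
\Big\|\max_{k\le n}\|S_k-S_k^*\|\Big\|_p\le2(n+1)^{1/p}\|R_0\|_p=o(\sqrt n).
\end{equation}
Together with \ref{f:burk}, this proves (i).

For (ii), let $Z_m^*$ be the polygon of $m^{-1/2}S_k^*$, and let $G$ be an $\cH$-valued Brownian motion such that $G(1)$ has the covariance operator of $d_0$. Let $\Pi_\nu$ project onto the span of the $\phi_\ell$ with $\ell\le\nu$. By \ref{f:fclt}, $\Pi_\nu Z_m^*\Rightarrow\Pi_\nu G$. For $U=Z_m^*$ and for $U=G$, Doob's inequality gives
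\[
\E\sup_{s\le N}\|U(s)-\Pi_\nu U(s)\|^2\le4N\,\E\|d_0-\Pi_\nu d_0\|^2 .
\]
The right side tends to zero as $\nu\to\infty$, because $d_0$ lies in the closed span of the $\phi_\ell$. Thus $Z_m^*\Rightarrow G$ by \ref{f:approx}, and $Z_m\Rightarrow G$ by \eqref{e:cob}. By the ergodic theorem, $B_m\to B$ uniformly on $[0,N]$ almost surely. As $B$ is deterministic, the convergence is joint.

It remains to identify the covariance. By \eqref{e:cob},
\[
\E\langle d_0,\phi_\ell\rangle\langle d_0,\phi_{\ell'}\rangle=\lim_{n\to\infty}\frac1n\E\langle S_n,\phi_\ell\rangle\langle S_n,\phi_{\ell'}\rangle=\sum_{r\in\mathbb Z}\E\langle Y_0,\phi_\ell\rangle\langle Y_r,\phi_{\ell'}\rangle .
\]
The series converges absolutely, since its $r$th term is at most $\|Y_0\|_2\|\E(Y_{|r|}\mid\cF_0)\|_2$ in modulus. Hence $W_\ell=|\lambda_\ell|^{-1/2}\langle G,\phi_\ell\rangle$ satisfies \eqref{e:W}.
\end{proof}

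Let $\mathcal I_m$ be the family of windows $I=(b-n,b]$ with $1\le n\le b$ and $b\ge m$. For such a window, set
\[
\xi(I)=\frac1n\Big(\|S(I)\|^2+\sum_{j\in I}\|Y_j\|^2\Big),\qquad w_m(I)=\Big(\frac nb\Big)^{1-\beta}\log^{\beta-2}\Big(e-1+\frac bm\Big).
\]
Since $p>2/(1-\beta)$, we can fix $\theta\in(0,1)$ with $\gamma:=\theta(1-\beta)p/2>1$.

\begin{lemma}\label{l:scan}
The variables $\Xi_m=\sup_{I\in\mathcal I_m}w_m(I)^\theta\xi(I)$ satisfy $\sup_m\E\,\Xi_m^{p/2}<\infty$.
\end{lemma}

\begin{proof}
Partition $\mathcal I_m$ into the classes
\[
\mathcal I_{i,l}=\big\{(b-n,b]\in\mathcal I_m:\ 2^i\le n<2^{i+1},\ \ l2^i\le b<(l+1)2^i\big\},\qquad i\ge0,\ l\ge1 .
\]
Every $I\in\mathcal I_{i,l}$ lies in the block $((l-2)2^i,(l+1)2^i]$, so $S(I)$ is a difference of two partial sums started at the left end of this block. By stationarity and Lemma~\ref{l:sums}(i), uniformly in $i$ and $l$,
\[
\Big\|\sup_{I\in\mathcal I_{i,l}}\xi(I)\Big\|_{p/2}\le2^{-i}\Big(4\Big\|\max_{k\le3\cdot2^i}\|S_k\|\Big\|_p^2+3\cdot2^i\|Y_0\|_p^2\Big)\le C .
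\]
The class $\mathcal I_{i,l}$ is empty unless $(l+1)2^i>m$. Given $l$, let $i_l\ge0$ be the least such $i$, and write $i=i_l+j$ with $j\ge0$. Since $l2^{i_l}>m/2$, each window in $\mathcal I_{i,l}$ has $b/m\ge2^{j-1}$. It also has $n/b\le2/l$. Therefore
\[
w_m(I)\le C\,l^{\beta-1}(1+j)^{\beta-2}\le C\{l(1+j)\}^{\beta-1}.
\]
Bounding the supremum over classes by a sum, we obtain
\[
\E\,\Xi_m^{p/2}\le C\sum_{l\ge1}\sum_{j\ge0}\{l(1+j)\}^{-\gamma}<\infty .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{s:theory}}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\Delta=\{(u,v,t):0\le u\le v\le t\}$. The formula in \eqref{e:factor} defines $w$ as a continuous function on $\Delta$. Put
\begin{align*}
\cZ_m&=\{(\ell_1,\ell_2,k)/m:\ 2\le k\le M_m,\ (\ell_1,\ell_2)\in\cS_k\},\\
\cZ_\infty&=\{(u,v,t):\ 0<t<a,\ (u,v)\in\cS(t),\ v<t\}.
\end{align*}
A point $z\in\cZ_m$ determines the windows $I=(0,m+\ell_1]$ and $I'=(m+\ell_2,m+k]$, of sizes $n=mL$ and $n'=mr$. For $m\ge2$ and $\delta\ge0$, define
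\[
T_m(z)=\frac{nn'}{n+n'}|\cU(I;I')|,\qquad V_m(\delta)=\sup_{z\in\cZ_m}(w(z)-\delta)_+T_m(z).
\]
By \eqref{e:detector} and \eqref{e:factor}, $V_m(0)=\sup_{2\le k\le M_m}\cD_m(k)$.

\medskip\noindent\emph{Step 1: lowering the weight.}
Adding a kernel of the form $\chi(\bx)+\chi(\by)$ to $h$ does not change $\cU$, so we may replace $h$ by $\overline h$. By Assumption~\ref{a:exp}, almost surely $\overline h(\bX_i,\bX_j)=\langle Y_i,JY_j\rangle$ for all $i\ne j$. Hence
\begin{equation}\label{e:exact}
\begin{aligned}
\cU(I;I')=\frac{2\langle S(I),JS(I')\rangle}{nn'}&-\frac{Q(S(I))-\sum_{j\in I}Q(Y_j)}{n(n-1)}\\
&-\frac{Q(S(I'))-\sum_{j\in I'}Q(Y_j)}{n'(n'-1)} .
\end{aligned}
\end{equation}
Multiply by $nn'/(n+n')\le n\wedge n'\le\sqrt{nn'}$. The three terms are then bounded in modulus by $\xi(I)+\xi(I')$, $2\xi(I)$ and $2\xi(I')$, respectively. Thus $T_m(z)\le3\xi(I)+3\xi(I')$.

Both windows belong to $\mathcal I_m$, and their weights satisfy
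\[
w_m(I')=w(z),\qquad w_m(I)=\log^{\beta-2}(e+u)\ge w(z).
\]
It follows that $w(z)^\theta T_m(z)\le6\,\Xi_m$ for all $z\in\cZ_m$. Since $w\le w^\theta$ and $w-(w-\delta)_+=w\wedge\delta\le\delta^{1-\theta}w^\theta$, we conclude that
\begin{equation}\label{e:trunc}
V_m(0)\le6\,\Xi_m,\qquad 0\le V_m(0)-V_m(\delta)\le6\,\delta^{1-\theta}\,\Xi_m .
\end{equation}

\medskip\noindent\emph{Step 2: the limit for fixed $\delta\in(0,1)$.}
Let $\Delta_\delta=\{z\in\Delta:w(z)\ge\delta\}$. On this set $t$ is bounded and $r\ge r_0:=\delta^{1/(1-\beta)}$. In particular, $\Delta_\delta$ is compact. Choose $N\in\mathbb N$ such that $1+t\le N$ on $\Delta_\delta$. For $(x,y)\in C([0,N],\cH\times\R)$ and $z\in\Delta_\delta$, write
\[
x'=x(1+u),\qquad x''=x(1+t)-x(1+v),
\]
and define $y',y''$ in the same way. For $2/r_0<m\le\infty$, with $1/\infty=0$, set
\begin{gather}
\Phi_m(x,y;z)=\frac{Lr}{L+r}\bigg|\frac{2\langle x',Jx''\rangle}{Lr}-\frac{Q(x')-y'}{L(L-1/m)}-\frac{Q(x'')-y''}{r(r-1/m)}\bigg|,\label{e:Phi}\\
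\Psi_m(x,y)=\sup_{z\in\cZ_m\cap\Delta_\delta}(w(z)-\delta)\,\Phi_m(x,y;z).\notag
\end{gather}
By \eqref{e:exact}, $V_m(\delta)=\Psi_m(Z_m,B_m)$, with no error term.

We verify the hypothesis of \ref{f:cmt}. Let $(x_m,y_m)\to(x_\infty,y_\infty)$ uniformly. For $m\le\infty$, let $\varphi_m=(w-\delta)\Phi_m(x_m,y_m;\cdot)$ on $\Delta_\delta$, and $\varphi_m=0$ elsewhere in $\Delta$. The denominators in \eqref{e:Phi} are bounded away from zero, so $\varphi_m\to\varphi_\infty$ uniformly. The function $\varphi_\infty\ge0$ is continuous on $\Delta$, as it vanishes where $w=\delta$. It has compact support and is therefore uniformly continuous. Since $K$ is compact, the function
\[
\psi(t)=\sup_{(u,v)\in\cS(t)}\varphi_\infty(u,v,t)=\sup_{\kappa\in K}\varphi_\infty(h_\cS(t,\kappa),t)
\]
is also continuous on $[0,\infty)$, with compact support.

By \eqref{e:scheme}, $\cZ_m$ arises from the points $(u,v,k/m)$ with $(u,v)\in\cS(k/m)$ and $2\le k\le M_m$ in two operations. First, $u$ and $v$ are rounded down to multiples of $1/m$, which changes $\varphi_\infty$ by $o(1)$ uniformly. Second, the rounded points with $r<2/m$ are deleted, and $\varphi_\infty$ vanishes at those because $2/m<r_0$. Since $M_m/m\to a$, this yields
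\[
\Psi_m(x_m,y_m)=\sup_{\cZ_m}\varphi_m=\sup_{2\le k\le M_m}\psi(k/m)+o(1)\longrightarrow\sup_{0<t<a}\psi(t)=\Psi_\infty(x_\infty,y_\infty).
\]
Lemma~\ref{l:sums}(ii) and \ref{f:cmt} now give
\begin{equation}\label{e:fixed}
V_m(\delta)\Rightarrow V(\delta):=\sup_{z\in\cZ_\infty}(w(z)-\delta)_+\Phi_\infty(G,B;z),
\end{equation}
where $\Phi_\infty(G,B;z)$ is defined by \eqref{e:Phi} for every $z$ with $r>0$.

\medskip\noindent\emph{Step 3: restoring the weight.}
As $\delta\downarrow0$, the variables $V(\delta)$ increase to $V(0):=\sup_{z\in\cZ_\infty}w(z)\Phi_\infty(G,B;z)$. By \eqref{e:fixed}, Fatou's lemma, \eqref{e:trunc} and Lemma~\ref{l:scan},
\[
\E V(\delta)\le\liminf_{m\to\infty}\E V_m(\delta)\le6\sup_m\E\,\Xi_m<\infty .
\]
By monotone convergence, $V(0)$ is almost surely finite. Inequality \eqref{e:trunc} and Lemma~\ref{l:scan} also give $\sup_m\E|V_m(0)-V_m(\delta)|\le C\delta^{1-\theta}$. Hence $V_m(0)\Rightarrow V(0)$ by \ref{f:approx}.

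Finally, $y=B$ gives $y'=L\tr A$ and $y''=r\tr A$. Completing the square in \eqref{e:Phi} and using \eqref{e:factor}, we find
\[
w(z)\Phi_\infty(G,B;z)=\frac1{g_t(u,v)}\bigg|\Big(\frac{r^2}L+r\Big)\tr A-Q\Big(\frac rLG(1+u)-G(1+t)+G(1+v)\Big)\bigg|.
\]
Since $Q\big(\sum_\ell\sqrt{|\lambda_\ell|}\,c_\ell\phi_\ell\big)=\sum_\ell\lambda_\ell c_\ell^2$, this is the expression maximized in $\Gamma(t)$. Thus $V(0)=\sup_{0<t<a}\Gamma(t)$. The event $\{\tau_m(c)\le M_m\}$ equals $\{V_m(0)>c\}$, and its probability tends to $\P\{V(0)\ge c\}$ whenever $\P\{V(0)=c\}=0$.
\end{proof}

\end{document}
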